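\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\T}{^{\top}}
\newcommand{\wS}{\widehat{\Sigma}}
\newcommand{\go}{\textsf{GO}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\bmax}{\beta_{\max}}

\title{A One-Step Analysis of Greedy Optimal Design\\ for In-Context Prompt Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Few-shot examples for a language model can be selected by greedily lowering the largest posterior variance on a test set. \citet{mukherjee2024} call this algorithm \go, and their main theorem bounds its variance in a linear model. We give a short proof of that theorem, made of one inequality for a rank-one update and a telescoping sum. The proof also gives more. If $T$ training examples have inner product at least $\alpha$ with every test example, then $T$ rounds of \go\ leave a variance of at most $\alpha^2/(T+1) + 1 - \alpha^2$. This bound is attained, and it requires neither separated clusters nor a budget that is limited by the dimension.
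\end{abstract}

\section{Introduction}
\label{sec:intro}

A large language model can be adapted to a task by placing labeled examples in its prompt. When labels are expensive, one has to decide which examples deserve them. \citet{mukherjee2024} approach this decision through optimal design. Their algorithm \go\ models the labels as linear in the features. In each round, it labels the training example that leaves the smallest worst-case variance on the test examples.

The objective of \go\ is not supermodular, so the classical guarantee for greedy selection does not apply. Theorem~1 of \citet{mukherjee2024} instead assumes a cluster of examples near the test set, well separated from all other examples. Its proof follows the eigenvalues and eigenvectors of the posterior covariance through four lemmas. It argues by induction that \go\ stays in the cluster, and then bounds the variance of a design drawn from the cluster.

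We observe that there is no need to know which examples \go\ selects. Its choice is at least as good as any unlabeled example near the test set, and the effect of one such example can be bounded after \emph{any} history. This leads to three contributions.

\textbf{(1)} We prove the variance bound from a single recursion (Theorem~\ref{thm:main}). The whole argument is in Appendix~\ref{app:main}, and its only outside ingredient is the Sherman--Morrison formula.

\textbf{(2)} We recover the theorem of \citet{mukherjee2024} as a special case (Corollary~\ref{cor:source}). Our bound is sharper and has fewer hypotheses.

\textbf{(3)} We show that the bound is attained (Proposition~\ref{prop:tight}), and we extend it to other priors, noise levels, and feature lengths (Proposition~\ref{prop:general}).

Sections~\ref{sec:setting} and~\ref{sec:algorithm} describe the model and \go. Section~\ref{sec:analysis} states the results and Section~\ref{sec:conclusions} concludes. Earlier work is discussed in Appendix~\ref{app:related}, and all proofs are in Appendix~\ref{app:proofs}.

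\section{Setting}
\label{sec:setting}

Write $[m] = \{1, \dots, m\}$. The input consists of \emph{training examples} $x_1, \dots, x_n \in \mathbb{R}^d$, \emph{test examples} $x_{*,1}, \dots, x_{*,K} \in \mathbb{R}^d$, and a \emph{budget} $T \in [n]$. Training examples are counted by index, so feature vectors may repeat. Each index can be labeled only once.

An example $x$ has label $x\T \theta_* + \varepsilon$, where $\theta_* \sim \mathcal{N}(\theta_0, \Sigma_0)$ and $\varepsilon \sim \mathcal{N}(0, \sigma^2)$ is independent noise. After $X_1, \dots, X_{t-1}$ are labeled, the posterior covariance of $\theta_*$ and the largest variance at a test example are
\begin{equation*}
  \wS_t = \Big(\Sigma_0^{-1} + \sigma^{-2} \sum_{\ell=1}^{t-1} X_\ell X_\ell\T\Big)^{-1},
  \qquad
  V_t = \max_{k \in [K]} x_{*,k}\T \wS_t\, x_{*,k}\,.
\end{equation*}
The goal is a small $V_{T+1}$. Except in Proposition~\ref{prop:general}, we use the normalization under which \citet[Appendix~B.3]{mukherjee2024} analyze \go: $\Sigma_0 = I_d$, $\sigma = 1$, and every example is a unit vector.

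\section{Algorithm}
\label{sec:algorithm}

Let $\cU_t \subseteq [n]$ index the examples that are still unlabeled when round $t$ begins, with $\cU_1 = [n]$. In round $t \in [T]$, \go\ picks
\begin{equation}
  I_t \in \argmin_{i \in \cU_t}\; \max_{k \in [K]}\;
  x_{*,k}\T \big(\wS_t^{-1} + \sigma^{-2} x_i x_i\T\big)^{-1} x_{*,k}\,,
  \label{eq:go}
\end{equation}
labels $X_t = x_{I_t}$, and removes $I_t$ from the unlabeled set. Ties may be broken in any way. The minimum value in \eqref{eq:go} is $V_{t+1}$.

The score of a candidate is given by the Sherman--Morrison formula. For a positive definite matrix $\Sigma$ and any vectors $x$ and $z$, it states that
\begin{equation}
  z\T \big(\Sigma^{-1} + \sigma^{-2} x x\T\big)^{-1} z
  = z\T \Sigma z - \frac{(z\T \Sigma x)^2}{\sigma^2 + x\T \Sigma x}\,.
  \label{eq:sm}
\end{equation}

\section{Analysis}
\label{sec:analysis}

We first bound the variance of \go\ under one assumption on the examples. We then derive the original theorem from this bound, and finally discuss tightness and normalization.

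\subsection{Analysis of \go}

\begin{theorem}
\label{thm:main}
Let $\alpha \in [0,1]$. Suppose that at least $T$ training examples $x$ satisfy $|x\T x_{*,k}| \geq \alpha$ for all $k \in [K]$. Then \go\ achieves
\begin{equation*}
  \max_{k \in [K]} x_{*,k}\T \wS_{T+1}\, x_{*,k}
  \;\leq\; \frac{\alpha^2}{T+1} + (1 - \alpha^2)
  \;\leq\; \frac{1}{\alpha^2 T + 1} + (1 - \alpha^2)\,.
\end{equation*}
\end{theorem}

Appendix~\ref{app:main} proves this by showing that $t V_t$ grows by at most $1 - \alpha^2$ in each round. The idea is to compare a noisy label of $x$ with a noiseless one. The variance at $x$ is at least $1/t$ in round $t$, so the noisy label achieves at least a $1/(t+1)$ fraction of the noiseless variance reduction. The noiseless label would leave a variance of at most $1 - \alpha^2$ at every test example.

The $T$ examples in the theorem serve only for comparison, and \go\ may prefer others. For instance, take $K = 1$, $T = 2$, $\alpha = 4/5$, $x_{*,1} = (1,0)$, $x_1 = x_2 = (4/5, 3/5)$, and $x_3 = (3/5, -4/5)$. After labeling $x_1$, \go\ labels $x_3$, which lowers the variance by $27/150$ against $16/150$ for $x_2$.

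\subsection{Analysis of \go\ with Clustered Examples}

\citet{mukherjee2024} make the following assumptions. For every $k \in [K]$, the examples are divided between a convex set $S_k$ around $x_{*,k}$, with $x_{*,k} \in S_k$, and a remainder $\bar{S}_k$. There are constants $\alpha_k, \beta_k \geq 0$ such that
\begin{equation}
  x\T y \geq \alpha_k \quad (x, y \in S_k),
  \qquad
  x\T y \leq \beta_k \quad (x \in S_k,\ y \in \bar{S}_k).
  \label{eq:clusters}
\end{equation}
The intersection $S = \bigcap_k S_k$ holds more than $T$ training examples. With $\amin = \min_k \alpha_k$ and $\bmax = \max_k \beta_k$, they also require
\begin{equation}
  \bmax \geq 1 - \amin^2\,,
  \qquad
  (\bmax + \sqrt{2})\, \bmax\, d\, T \leq \amin^2\,.
  \label{eq:budget}
\end{equation}

Their conclusion is printed with a symbol $\amax$ that is not defined, whereas their proof derives it with $\amin$. We cover both versions, reading $\amax$ as $\max_k \alpha_k$.

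\begin{corollary}[Theorem~1 of \citealp{mukherjee2024}]
\label{cor:source}
Under the above assumptions, every test example satisfies
\begin{equation}
  x_{*,k}\T \wS_{T+1}\, x_{*,k} \leq \frac{1}{\alpha^2 T + 1} + (1 - \alpha^2)
  \label{eq:source}
\end{equation}
with $\alpha = \amin$. If each partition $S_k \cup \bar{S}_k$ covers all test examples as well as the training examples, then \eqref{eq:source} also holds with $\alpha = \amax$.
\end{corollary}

The deduction is in Appendix~\ref{app:source}. For $\amin$ it takes one sentence, and it uses neither convexity, nor the constants $\beta_k$, nor \eqref{eq:budget}. Removing \eqref{eq:budget} matters, because that condition forces $1 - \amin^2 \leq 1/(\sqrt{2}\, d\, T)$. Theorem~\ref{thm:main} allows any $\alpha$ in any dimension.

\subsection{Tightness and Extensions}

The results in this subsection are not needed for Corollary~\ref{cor:source}. The first shows that neither Theorem~\ref{thm:main} nor the treatment of $\amax$ can be improved. It is proved in Appendix~\ref{app:tight}.

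\begin{proposition}
\label{prop:tight}
Let $d \geq 2$ and $T \geq 1$.
\begin{enumerate}
  \item[(a)] For every $\alpha \in [0,1]$, there is an instance of Theorem~\ref{thm:main} in which every choice of $T$ training examples gives $V_{T+1} = \alpha^2/(T+1) + 1 - \alpha^2$.
  \item[(b)] If the partitions need only cover the training examples, then \eqref{eq:source} can fail for $\alpha = \amax$.
\end{enumerate}
\end{proposition}

The second removes the normalization, with a small change to the proof (Appendix~\ref{app:general}). In particular, Theorem~\ref{thm:main} and Corollary~\ref{cor:source} remain true for examples of length at most one.

\begin{proposition}
\label{prop:general}
Let $\Sigma_0$ be positive definite, $\sigma > 0$, and $\alpha \in [0,1]$. Assume that $x\T \Sigma_0 x \leq 1$ for every training and test example $x$. If at least $T$ training examples $x$ satisfy $|x\T \Sigma_0 x_{*,k}| \geq \alpha$ for all $k \in [K]$, then \go\ achieves $V_{T+1} \leq 1 - \alpha^2 T/(T + \sigma^2)$.
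\end{proposition}

\section{Conclusions}
\label{sec:conclusions}

The guarantee for \go\ follows from a property of a single rank-one update. Any unlabeled example near the test set certifies progress in the current round, regardless of what was labeled before. This gives the best possible bound in terms of $\alpha$ and $T$. Our results concern the linear model. We do not revisit the separate concentration result of \citet{mukherjee2024} for their simulation-based algorithm, or their experiments with language models.

\appendix

\section{Related Work}
\label{app:related}

The problem, the algorithm, and the bound \eqref{eq:source} are due to \citet{mukherjee2024}, and theirs is the only earlier proof of this bound that we know. It also uses the Sherman--Morrison formula and the fact that the eigenvalues of $\wS_t^{-1}$ lie in $[1,t]$. We keep these two elementary facts. We drop the location of the eigenvectors, the spectral bound on the final variance, and the induction showing that \go\ stays in $S$.

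That induction needs more than the one-sided separation in \eqref{eq:clusters}. When $K = 1$, the vector $-x_{*,1}$ is an admissible member of $\bar{S}_1$. In the first round, \go\ prefers it to every example that is not parallel to $x_{*,1}$. Our proof is unaffected by such examples.

\textbf{Variance of a given design.} The expression in our bound is known for designs that are fixed in advance. \citet[Corollary~3.1]{lederer2019}, who credit \citet{shekhar2018}, consider a Gaussian process with a decreasing isotropic kernel $\kappa$. They bound the posterior variance by $\kappa(0) - \kappa(\rho)^2/(\kappa(0) + \sigma^2/N)$ when $N$ observed points lie within distance $\rho$ of the test point. With $\kappa(0) = 1$, $\kappa(\rho) = \alpha$, and $N = T$, this is the bound of Proposition~\ref{prop:general}. Their result requires that the nearby points are actually observed. Ours shows that \go\ meets the same bound when they are merely available.

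\textbf{Greedy design.} \citet{bian2017} and \citet{chamon2017} use approximate submodularity to compare the greedy reduction in risk with the optimal one. \citet{mussmann2026} gives an approximation ratio for the remaining risk under a trace criterion. \citet{hubotter2024} prove convergence to the irreducible variance under a submodularity assumption, and \citet{hubotter2025} specialize this analysis to a single test prompt. These results use other benchmarks, and we do not rely on them.

\textbf{Greedy approximation.} Comparing the greedy step with a convenient candidate, and then solving a recursion with step sizes of order $1/t$, is a standard technique in greedy approximation \citep{jones1992,barron2008}. We borrow that pattern. What makes it work here is inequality \eqref{eq:step} below, in which the weight $1/(t+1)$ comes from the lower bound on the posterior covariance.

\section{Proofs}
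\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix a round $t \in [T]$. Only $t - 1 < T$ examples have been labeled, so one of the examples in the hypothesis is still unlabeled. Call it $x$. Let $z$ be any test example and put
\begin{equation*}
  a = z\T x, \qquad v = z\T \wS_t z, \qquad b = z\T \wS_t x, \qquad s = x\T \wS_t x\,.
\end{equation*}
The matrix $\wS_t^{-1}$ is $I_d$ plus $t-1$ orthogonal projections, so $I_d/t \preceq \wS_t \preceq I_d$. The lower bound gives $s \geq 1/t$, that is, $1 + s \leq (t+1)s$. The upper bound and $(as - b)^2 \geq 0$ give
\begin{equation*}
  v - \frac{b^2}{s}
  \;\leq\; v - 2ab + a^2 s
  \;=\; (z - ax)\T \wS_t (z - ax)
  \;\leq\; \|z - ax\|^2
  \;=\; 1 - a^2.
\end{equation*}
Substituting both facts into \eqref{eq:sm}, we get
\begin{equation}
  (t+1)\, z\T \big(\wS_t^{-1} + x x\T\big)^{-1} z
  \;=\; (t+1)v - \frac{(t+1)b^2}{1+s}
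  \;\leq\; tv + \Big(v - \frac{b^2}{s}\Big)
  \;\leq\; tV_t + 1 - \alpha^2.
  \label{eq:step}
\end{equation}
This holds with the same $x$ for every test example $z$, and the choice of \go\ scores no worse than $x$. Hence $(t+1)V_{t+1} \leq tV_t + 1 - \alpha^2$. Summing over $t \in [T]$ and using $V_1 = 1$ yields
\begin{equation*}
  V_{T+1} \leq \frac{1 + T(1-\alpha^2)}{T+1} = \frac{\alpha^2}{T+1} + 1 - \alpha^2.
\end{equation*}
The second inequality of the theorem holds because $\alpha^2 \leq 1$. \qed

\subsection{Proof of Corollary~\ref{cor:source}}
\label{app:source}

Every training example $x \in S$ shares the set $S_k$ with $x_{*,k}$, so $x\T x_{*,k} \geq \amin$ for all $k$, and Theorem~\ref{thm:main} applies with $\alpha = \amin$.

For the version with $\amax$, first note that \eqref{eq:budget} implies $\bmax < \amin$. Indeed, either $\bmax = 0$ and $\amin = 1$, or $\bmax < \sqrt{2}\,\bmax \leq \amin^2 \leq \amin$. Choose $j$ with $\alpha_j = \amax$. For any training example $x \in S$ and any $k$, we have $x \in S_j$ and $x\T x_{*,k} \geq \amin > \beta_j$, so $x_{*,k} \notin \bar{S}_j$. The partition covers $x_{*,k}$, so $x_{*,k} \in S_j$ and $x\T x_{*,k} \geq \amax$. Now Theorem~\ref{thm:main} applies with $\alpha = \amax$. \qed

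\subsection{Proof of Proposition~\ref{prop:tight}}
\label{app:tight}

Let $e_1, e_2$ be the first two standard basis vectors. Take $T+1$ training examples equal to $e_1$, and the test examples $x_{*,1} = e_1$ and $x_{*,2} = \alpha e_1 + \sqrt{1-\alpha^2}\, e_2$. Every design gives $\wS_{T+1} = \mathrm{diag}(1/(T+1), 1, \dots, 1)$. Thus $V_{T+1} = \alpha^2/(T+1) + 1 - \alpha^2$, which proves (a).

For (b), let $S_1 = \{e_1\}$, let $S_2$ be the segment from $e_1$ to $x_{*,2}$, and let $\bar{S}_1 = \bar{S}_2 = \emptyset$. Then \eqref{eq:clusters} holds with $\alpha_1 = 1$, $\alpha_2 = \alpha$, and $\beta_1 = \beta_2 = 1 - \alpha^2$. Condition \eqref{eq:budget} holds when $\alpha < 1$ is close enough to $1$. Since $\amax = 1$, the claimed bound would be $1/(T+1)$. The variance at $x_{*,2}$ exceeds it by $(1-\alpha^2)T/(T+1) > 0$. \qed

\subsection{Proof of Proposition~\ref{prop:general}}
\label{app:general}

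Multiply every example by $\Sigma_0^{1/2}$ and replace the prior covariance by $I_d$. This preserves all variances and all scores in \eqref{eq:go}. We may therefore assume that $\Sigma_0 = I_d$ and that all examples have length at most one.

Define $x, z, a, v, b, s$ as in Appendix~\ref{app:main}. Let $\tau = \sigma^2 + t - 1$ and $r = s + 1 - \|x\|^2$, and note that $r > 0$. Now $(\sigma^2/\tau) I_d \preceq \wS_t \preceq I_d$. The lower bound gives $\sigma^2 \|x\|^2 \leq \tau s$, and so
\begin{equation*}
  \sigma^2 + s \leq (\tau+1)s + \sigma^2 (1 - \|x\|^2) \leq (\tau+1) r\,.
\end{equation*}
The upper bound and $(ar - b)^2 \geq 0$ give
\begin{equation*}
  v - \frac{b^2}{r}
  \leq v - 2ab + a^2 r
  \leq \|z - ax\|^2 + a^2 (1 - \|x\|^2)
  = \|z\|^2 - a^2
  \leq 1 - \alpha^2.
\end{equation*}
By \eqref{eq:sm} and the greedy rule, $(\tau+1)V_{t+1} \leq \tau V_t + 1 - \alpha^2$. Summing over $t \in [T]$ and using $V_1 \leq 1$, we obtain $(\sigma^2 + T)V_{T+1} \leq \sigma^2 + T(1-\alpha^2)$, which is the stated bound. \qed

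\end{document}
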